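# Supremal Decentralized Supervision of Discrete-Event Systems with a Common Clock and Visible Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonblocking decentralized supervisory control when the supervisors exchange no messages but read a common clock, and the plant imposes no timing constraints. Assume that control is *visible*: for any two controllable events, some supervisor that controls the first observes the second. Then supervisors with exact time stamps and unbounded memory synthesize precisely the nonempty $L_m(\mathbf G)$-closed languages having a new property, *record normality*. This property is weaker than controllability together with coobservability, yet it is closed under union. The supremal solution for a regular specification is regular and computable, and for $N$ supervisors its nonemptiness is $N$-EXPTIME-complete. If every supervisor observes every controllable event, we also compute finite-state supervisors, needing only a periodic tick, that are at least as permissive as the supremal relatively coobservable solution. For arbitrary observation alphabets the same holds for the supremal conormal solution. Without a clock, no algorithm can match the relatively coobservable solution. If supervisors observe the events they control, visibility is necessary both for decidability and for supremal solutions to exist in general.

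## I. Introduction

Cai, Zhang and Wonham [1] proposed *relative coobservability* to fill a gap in the decentralized supervisory control of discrete-event systems (DES). They sought a property that guarantees nonblocking decentralized supervisors, has a computable supremal element, and is less conservative than conormality.

The exact observational condition for decentralized synthesis is coobservability [2], [3], with variants for other fusion rules [4]–[6]. These properties are not preserved by union. The existence of a nonblocking solution is undecidable [7], [8], and for some fusion rules even verification is undecidable [9]. The usual response has been to strengthen coobservability until closure under union is regained. This gives conormality [2], weak conormality [10], strong disjunctive coobservability [11], and relative coobservability [1]. Each gives up behavior that decentralized supervisors could achieve.

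In this paper we give the supervisors a common clock and obtain a *weaker* property. The fusion rule stays conjunctive, no communication channel is added, and the observation of uncontrollable events is arbitrary. Our results are the following.

1. Under visible control, clocked supervisors achieve exactly the nonempty, record-normal, $L_m(\mathbf G)$-closed languages (Theorem 1). The supremal solution exists and contains every coobservable solution. It is regular and computable (Theorem 2), and we determine the complexity of the problem (Theorem 3).
2. If all supervisors observe all controllable events, finite-state supervisors with a periodic tick can be computed whose behavior contains the supremal relatively coobservable solution (Theorem 4). Without any assumption on observation, they can be computed so as to contain the supremal conormal solution (Corollary 1).
3. The clock cannot be dropped (Theorem 5). When supervisors observe their own controllable events, neither can visibility (Theorem 6).

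Theorem 5 also shows that the supremal relatively coobservable solution is not itself computable, contrary to an assertion in [1]. We use no algorithm from that paper.

We note several antecedents. Encoding observations in a control action goes back to Bismut [12] and to Sandell and Athans [13]; here the carrier is the time of an event. Decidable or constructive synthesis is known with added communication [14], [15], in broadcast environments [16], and with causal memory on trees [17]. Closest to Section III is the work of Berwanger, Doyen and Soullard [18] on synchronous games with one active player and $n$ passive observers who reveal their histories. They solve these games by nested subset constructions along chains of coalitions, and prove $(n+1)$-EXPTIME-completeness. We adapt that construction to several active supervisors, asynchronous observation and supremal nonblocking behavior. Our lower bound uses Stockmeyer's nested counters [19], and Section IV uses bounded simulation and filtration from modal logic [20].

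Three limitations should be kept in mind. The clock is an addition to the model of [2], and we rely on the fact that an untimed plant can wait. The supervisors of Theorem 1 are not finite-state, while those of Theorem 4 are finite but may be extremely large. Finally, we do not exploit the disabling of events that nobody observes.

Section II defines record normality and proves that it characterizes clocked supervision. Section III computes the supremal solution, and Section IV constructs finite-state supervisors. Section V examines the assumptions, Section VI gives a Guideway example, and Section VII concludes.

## II. Record Normality

The plant is a finite nonblocking generator $\mathbf G$ over $\Sigma$, with marked behavior $L_m$ and closed behavior $L=\overline{L_m}$; the bar denotes prefix closure. A language $K$ is *$L_m$-closed* if $\overline K\cap L_m=K$. For $A\subseteq\Sigma$, let $P_A$ be the natural projection onto $A^*$.

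Supervisor $i\in\mathcal I=\{1,\dots,N\}$ observes $\Sigma_{o,i}$, through the projection $P_i$, and controls $\Sigma_{c,i}$. Put $\Sigma_c=\bigcup_i\Sigma_{c,i}$ and $\Sigma_u=\Sigma\setminus\Sigma_c$. A language $K$ is *controllable* if $\overline K\Sigma_u\cap L\subseteq\overline K$. The *owners* of $\sigma$ are the supervisors that control it. Their pooled alphabet is
$$O_\sigma:=\bigcup\{\Sigma_{o,i}\mid\sigma\in\Sigma_{c,i}\},$$
which is empty for $\sigma\in\Sigma_u$.

Control is *visible* if $\Sigma_c\subseteq O_\sigma$ for every $\sigma\in\Sigma_c$. It is *public* if $\Sigma_c\subseteq\Sigma_{o,i}$ for every $i$. Public control is visible. **Throughout Sections II and III, control is assumed visible.**

A *timed string* $w$ is a finite sequence of pairs $(\sigma,t)$ whose times $t$ are strictly increasing positive rationals. We identify $w$ with its set of pairs and write $\langle w\rangle$ for its string of events. Projections erase whole pairs.

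A *clocked supervisor* $S_i$ maps a timed observation and the current time to a subset of $\Sigma_{c,i}$. The closed loop is the least set $W$ containing the empty timed string such that $w(\sigma,t)\in W$ whenever

- $w\in W$, $t$ is later than all times in $w$, and $\langle w\rangle\sigma\in L$;
- $\sigma\in S_i(P_iw,t)$ for every owner $i$ of $\sigma$.

The closed loop is *nonblocking* if, for every $w\in W$ and every time $t$, there is $ww'\in W$ with $\langle ww'\rangle\in L_m$ and all times in $w'$ later than $t$. Thus waiting never causes blocking. The supervisors *synthesize* $K$ if $W$ is nonblocking and $\langle W\rangle\cap L_m=K$. In that case $K\ne\emptyset$ and $\langle W\rangle=\overline K$. Supervisors that ignore all times are called *ordinary*; they are those of [2].

**Definition 1.** For $A\subseteq\Sigma$ define $\Pi_A:\Sigma^*\to\Sigma^*$ by
$$\Pi_A(\epsilon)=\epsilon,\qquad \Pi_A(s\sigma)=\Pi_B(s)\,P_B(\sigma),\quad\text{where }B=A\cup O_\sigma .$$
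The *record* of $s$ is $\Pi(s):=\Pi_\emptyset(s)$. A language $K\subseteq L_m$ is *record-normal* if
$$\Pi^{-1}\Pi(\overline K)\cap L=\overline K .$$

We make three comments. First, the record keeps an occurrence exactly when it is observed by an owner of that event or of a later one. In this it resembles the intransitive purge of [21]. Second, $\Pi(s\sigma)=\Pi(s)$ for $\sigma\in\Sigma_u$, so record normality includes controllability. Third, for $N=1$ it amounts to controllability together with normality [22].

Write $s\equiv_As'$ if $\Pi_A(s)=\Pi_A(s')$.

**Lemma 1.**

(a) $\Pi_A$ keeps every controllable event. If $A\subseteq B$, then $\equiv_B$ refines $\equiv_A$.

(b) Let $B=A\cup O_\sigma$. If $\sigma\notin B$, then $B=A$ and $s\sigma\equiv_As$. If $\sigma\in B$, then $y\equiv_As\sigma$ if and only if $y=s'\sigma r$ with $s'\equiv_Bs$ and $r\in(\Sigma_u\setminus A)^*$.

(c) Let $\Pi(y)=\Pi(y')$, and let $s'\sigma$ be a prefix of $y'$ with $\sigma\in\Sigma_c$. Then $y$ has a prefix $s\sigma$ with $s\equiv_{O_\sigma}s'$.

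*Proof.* Visibility gives $\sigma\in O_\sigma$ for $\sigma\in\Sigma_c$. So $\Pi_B$ keeps all controllable events, and also everything that $\Pi_A$ keeps. Hence $\Pi_A\Pi_B=\Pi_A$, which proves (a).

In (b), if $\sigma\notin B$ then $\sigma$ is uncontrollable, and the claim is immediate. Otherwise cut $y$ at its last kept event. The events after it are erased, so they lie in $\Sigma_u\setminus A$, and the definition gives the claim.

For (c), use (b) to strip kept events from the right of both strings until the given $\sigma$ is removed. This gives $s\equiv_Bs'$ for some $B\supseteq O_\sigma$. Now apply (a). $\square$

**Proposition 1.** Let $K\subseteq L_m$ be controllable. Suppose that for all $s,s'\in\overline K$ and $\sigma\in\Sigma_c$,
$$P_{O_\sigma}s=P_{O_\sigma}s',\quad s\sigma\in\overline K,\quad s'\sigma\in L\quad\Longrightarrow\quad s'\sigma\in\overline K .\tag{1}$$
Then $K$ is record-normal.

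*Proof.* Let $y\in\overline K$ and $y'\in L$ have the same record. We show by induction that each prefix $s'\sigma$ of $y'$ lies in $\overline K$. For $\sigma\in\Sigma_u$ use controllability. For $\sigma\in\Sigma_c$, Lemma 1(c) gives $s\sigma\in\overline K$ with $s\equiv_{O_\sigma}s'$. Then $P_{O_\sigma}s=P_{O_\sigma}s'$, and (1) applies. $\square$

Under any rule that fuses the decisions of ordinary owners, the decision on $\sigma$ is a function of $P_{O_\sigma}s$. Hence (1) follows from each version of coobservability in [1]–[6]. The converse of Proposition 1 fails, as Section VI shows.

**Theorem 1.** Under visible control, a nonempty $K\subseteq L_m$ is synthesized by clocked supervisors if and only if it is record-normal and $L_m$-closed. If $K$ is regular, the supervisors can be taken computable.

*Proof.* (Only if.) $L_m$-closedness is immediate. Let $w\in W$, and let $y'\in L$ have the same record as $\langle w\rangle$. Give each kept event of $y'$ the time of the corresponding kept event of $w$. Give the erased events any times that respect their order, which is possible by density. Call the result $w'$.

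Each controllable pair $(\sigma,t)$ of $w'$ is kept, so it also occurs in $w$. In both strings, all events of $O_\sigma$ before time $t$ are kept. So every owner of $\sigma$ has the same observation before $t$ in $w'$ as in $w$, and enables $\sigma$ at $t$. By induction on prefixes, $w'\in W$. Hence $y'\in\overline K$.

(If.) Fix a computable list $\chi(0),\chi(1),\dots$ in which every timed string appears infinitely often. For a timed string $x$ put
$$\rho(x):=x\cup\bigcup\{\chi(\lfloor t\rfloor)\mid(\tau,t)\in x,\ \tau\in\Sigma_c\}.$$
At time $t$ let $x=\chi(\lfloor t\rfloor)$. An owner $i$ enables $\sigma$ exactly when

1. $x$ is over $O_\sigma$, and $P_ix$ equals its own timed observation;
2. $\rho(x)$ is a timed string, and $\langle\rho(x)\rangle\sigma\in\Pi(\overline K)$.

After $w$, test 1 succeeds for all owners if and only if $x=P_{O_\sigma}w$. Therefore, for each controllable pair $(\tau,t')$ of any $w\in W$, the string $\chi(\lfloor t'\rfloor)$ consists of the $O_\tau$-events of $w$ before $t'$.

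By visibility, $x=P_{O_\sigma}w$ contains all controllable pairs of $w$. Hence $\langle\rho(x)\rangle\sigma=\Pi(\langle w\rangle\sigma)$. For $\langle w\rangle\sigma\in L$, record normality now shows that $\sigma$ is enabled at $t$ if and only if
$$\chi(\lfloor t\rfloor)=P_{O_\sigma}w\quad\text{and}\quad\langle w\rangle\sigma\in\overline K .$$

With controllability this gives $\langle W\rangle\subseteq\overline K$. The first condition holds at arbitrarily late times. So every continuation within $\overline K$ can be executed after any delay, and the supervisors synthesize $K$. Finally, $\Pi$ is a finite transduction read from right to left. Thus $\Pi(\overline K)$ is regular when $K$ is, and both tests are effective. $\square$

## III. Supremal Record-Normal Sublanguage and Algorithm

**Proposition 2.** Any union of record-normal languages is record-normal.

*Proof.* Prefix closure, $\Pi$, $\Pi^{-1}$ and intersection with $L$ all commute with unions. $\square$

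Let $E\subseteq L_m$ be a regular specification. Since $L_m$-closedness is also preserved by union, $E$ has a supremal record-normal, $L_m$-closed sublanguage $K^\uparrow$. By Theorem 1, clocked supervisors can meet the specification exactly when $K^\uparrow\neq\emptyset$, and $K^\uparrow$ is then their largest behavior.

To compute it, take a complete finite automaton whose state $\xi(s)$ determines whether $s$ belongs to $L$, to $L_m$ and to $E$. Let $\mathcal A$ be the family of nonempty unions of the sets $O_\sigma$. By downward recursion on $A$, define
$$\Theta_A(s):=\big(\xi(s),(\theta_B(s))_{B\in\mathcal A,\,B\supsetneq A}\big)\qquad(A\in\mathcal A\cup\{\emptyset\}),$$
$$\theta_A(s):=\{\Theta_A(s')\mid s'\equiv_As\}\qquad(A\in\mathcal A).$$
These maps have finite ranges. When $\sigma\in A\cup O_\sigma$, also put
$$T_{A,\sigma}(s):=\{\Theta_A(s'\sigma)\mid s'\equiv_{A\cup O_\sigma}s\}.$$

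**Lemma 2.** Let $A\in\mathcal A\cup\{\emptyset\}$, $\sigma\in\Sigma$ and $B=A\cup O_\sigma$.

(a) $\Theta_A(s\sigma)$ is computable from $\Theta_A(s)$.

(b) If $\sigma\in B$, then $T_{A,\sigma}(s)$ is computable from $\theta_B(s)$.

(c) If $A\in\mathcal A$, then $\theta_A(s\sigma)$ is computable from $\theta_B(s)$.

*Proof.* We use downward induction on $A$. By (c) for larger sets, $\Theta_A(s\sigma)$ is determined by $\xi(s)$ and the values $\theta_{A'\cup O_\sigma}(s)$ with $A'\supsetneq A$. These are components of $\Theta_A(s)$, which proves (a).

Each $A'\cup O_\sigma$ contains $B$. So $\Theta_A(s'\sigma)$ is determined by $\theta_B(s')$ and $\Theta_B(s')$. As $s'$ ranges over the $\equiv_B$-class of $s$, the former is constant and the latter ranges over $\theta_B(s)$. This proves (b).

For (c), apply Lemma 1(b). If $\sigma\notin B$, then $\theta_A(s\sigma)=\theta_B(s)$. Otherwise $\theta_A(s\sigma)$ is the closure of $T_{A,\sigma}(s)$ under the updates (a) for events in $\Sigma_u\setminus A$. $\square$

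The initial value $\theta_A(\epsilon)$ is the closure of $\{\Theta_A(\epsilon)\}$ under the same updates. Write $\Theta=\Theta_\emptyset$.

*Algorithm 1:* Input $\mathbf G$, $E$ and the local alphabets.

1. Build the generator with states $\Theta(s)$ for $s\in L$, and transitions $\Theta(s)\xrightarrow{\sigma}\Theta(s\sigma)$ for $s\sigma\in L$. Mark the states of strings in $L_m$. To each controllable transition attach its *companions*: the members of $T_{\emptyset,\sigma}(s)$ that come from strings in $L$.
2. Let $Z_0$ consist of all states except those of strings in $L_m\setminus E$.
3. Call a transition *$j$-admissible* if its source, its target and all its companions lie in $Z_j$. Let $Z_{j+1}$ consist of the states of $Z_j$ whose uncontrollable transitions are all $j$-admissible, and which reach a marker state by $j$-admissible transitions. Repeat until $Z_{j+1}=Z_j$.
4. Output the generator on $Z_j$ with the $j$-admissible transitions. It is empty if $\Theta(\epsilon)\notin Z_j$.

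**Theorem 2.** Under visible control, the output of Algorithm 1 marks $K^\uparrow$. For fixed $N$, the algorithm runs in $N$-fold exponential time.

*Proof.* Let $M$ be the closed behavior of the output. By Steps 2 and 3, $M\cap L_m\subseteq E$ and $\overline{M\cap L_m}=M$.

Let $y\in M$ and $y'\in L$ have the same record. We show by induction that each prefix $s'\sigma$ of $y'$ lies in $M$. Step 3 covers $\sigma\in\Sigma_u$. For $\sigma\in\Sigma_c$, Lemma 1(c) gives $s\sigma\in M$ with $s\equiv_{O_\sigma}s'$. The two $\sigma$-transitions have the same companions, and these include both targets. So $s'\sigma\in M$. Hence $M\cap L_m\subseteq K^\uparrow$.

Conversely, $\Theta(\overline{K^\uparrow})\subseteq Z_0$. Suppose $\Theta(\overline{K^\uparrow})\subseteq Z_j$. By record normality, every transition along a string of $\overline{K^\uparrow}$ is $j$-admissible. Since $K^\uparrow$ is controllable and each of its prefixes extends to a marked string, $\Theta(\overline{K^\uparrow})\subseteq Z_{j+1}$. Therefore $\overline{K^\uparrow}\subseteq M$.

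Every member of $\mathcal A$ is a union of sets $\Sigma_{o,i}$. So $|\mathcal A|\le2^N$, and a chain in $\mathcal A$ has at most $N$ members. Each level of the recursion costs one exponential, and Steps 2–4 are polynomial in the size of the generator. $\square$

**Theorem 3.** For each fixed $N\ge1$, deciding $K^\uparrow\ne\emptyset$ under visible control is $N$-EXPTIME-complete. Hardness holds already for public control with disjoint sets $\Sigma_{c,i}$.

*Proof.* Membership is Theorem 2. Let $e_0=n$ and $e_{k+1}=2^{e_k}$. By [23], every $N$-EXPTIME language is accepted by an alternating Turing machine in space $e_{N-1}$, with $n$ polynomial in the input length. We may assume that the machine halts on every branch and has two moves from each nonhalting configuration.

*Words.* A *0-word*, also called a *0-numeral*, is a letter from $\{0,\dots,n-1\}$. For $k\ge1$, a *$k$-word* is a delimited list of entries. Each entry is a $(k-1)$-word, its *address*, followed by a bit. We impose the following format:

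- the addresses of a 1-word are $0,\dots,n-1$;
- for $k\ge2$, the first address has all bits 0, and the last address, but no other, has all bits 1.

A $k$-word is a *numeral* if its addresses are the numerals for $0,\dots,e_{k-1}-1$, in order. Its bits then denote a number below $e_k$, least significant first. Configurations are written as $N$-words with tape symbols, one carrying the head and state, in place of bits.

*Plant.* Each supervisor writes with its own controllable copy of the letters. Supervisor $N$ first writes a *turn*, which is a sequence of configuration words separated by move letters. The first word has the initial contents. Only the last is halting, and it is accepting. Move letters after universal configurations are uncontrollable.

After a turn of supervisor $j$, an uncontrollable *challenge* $\gamma_k$ with $k<j$ may occur. If $k\ge1$, supervisor $k$ then writes a turn consisting of a $(k-1)$-word $z$ and a bit $\beta$. Everyone observes all these events.

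For each $k<N$, the plant may also emit an uncontrollable mark $\bullet_k$ immediately after a $k$-word, at most twice in all. Only supervisors $1,\dots,k$ observe $\bullet_k$. The challenge $\gamma_k$ is possible exactly when two marks $\bullet_k$ designate a *critical pair* of $k$-words for the turn just finished. There are three kinds:

1. addresses $p$ in $a$ and $p'$ in $a'$, where $a,a'$ are consecutive addresses in a word of the turn, and the bit at $p'$ differs from the bit that incrementing $a$ would put at $p$;
2. for $j=N$, addresses $p,p'$ in consecutive configuration words, where the symbol at $p'$ differs from the symbol that the move would put at $p$;
3. for $j<N$, the word $z$ together with either an address in the first $\bullet_j$-marked word whose bit is not $\beta$, or an address in the second whose bit is $\beta$.

Let $L_m$ consist of the strings that end with a complete turn or with $\gamma_0$. Let $E$ omit those that end with $\gamma_0$ and have equal $\bullet_0$-marked letters. A recognizer stores a fixed number of counters bounded by $n$, two letters, and a bounded amount of other data. For fixed $N$ it therefore has polynomial size.

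*Acceptance implies $K^\uparrow\neq\emptyset$.* Supervisor $N$ writes the correct computation under a winning strategy. Then every critical pair consists of unequal numerals. A challenged supervisor $k$ sees its two marked numerals. It writes an address at which they differ, and the bit of the first numeral there. All critical pairs for its turn again consist of unequal numerals. These ordinary supervisors synthesize a sublanguage of $E$, and Theorem 1 applies.

*$K^\uparrow\neq\emptyset$ implies acceptance.* Let $M=\overline{K^\uparrow}$. At the end of a turn of supervisor $j$, only supervisors numbered at least $j$ have acted. The marks $\bullet_k$ with $k<j$ are thus absent from the record, and no earlier challenge depends on them. By record normality, they can be placed arbitrarily without leaving $M$.

We claim that no turn completed in $M$ has a critical pair of equal $k$-numerals. Suppose this holds below $k$. Then every $l$-word with $l\le k+1$ in such a turn is a numeral. Indeed, a non-numeral of least level $l$ would contain a faulty increment, giving a pair of kind 1 with equal $(l-2)$-numerals.

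Now suppose there is a critical pair of equal $k$-numerals. Mark it and append $\gamma_k$; the string stays in $M$. For $k=0$ this violates $E$. For $k\ge1$, nonblocking gives a completed turn $z\beta$, in which $z$ is a numeral. The two marked numerals have the same bit at address $z$. So that address, in one of them, forms with $z$ a pair of kind 3 with equal $(k-1)$-numerals. This contradiction proves the claim.

Thus every first turn completed in $M$ is a correct accepting computation. Every partial turn in $M$ can be completed, and both universal moves are uncontrollable. Since all branches are finite, the machine accepts. $\square$

## IV. Finite-State Supervisors

We now dispense with exact time stamps and unbounded memory. Supervisors are *periodic* if, for some integer $M$, each is a finite automaton that reads its observed events together with their values of $\lfloor t\rfloor\bmod M$. Each decides from its state and the current value of $\lfloor t\rfloor\bmod M$. In effect they are ordinary finite-state supervisors for $\mathbf G$ with a commonly observed, uncontrollable tick selflooped at every state.

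**Definition 2.** Let $K\subseteq C\subseteq L_m$. Then $K$ is *disjunctively $\overline C$-coobservable* if, whenever $s\sigma\in\overline K$ and $\sigma\in\Sigma_c$, some owner $i$ of $\sigma$ satisfies
$$(\forall s'\in\overline C)\qquad P_is'=P_is,\ \ s'\sigma\in L\ \Longrightarrow\ s'\sigma\in\overline K.\tag{2}$$

Relative coobservability [1] requires (2) of every owner, and so is stronger. The choice $C=L_m$ corresponds to the strong disjunctive coobservability of [11]. Let $K_C$ be the union of all controllable, $L_m$-closed, disjunctively $\overline C$-coobservable sublanguages of $E$.

**Theorem 4.** Let control be public, and let $E\subseteq C\subseteq L_m$ be regular. There is a terminating algorithm that either correctly reports $K_C=\emptyset$, or outputs periodic supervisors synthesizing a regular language $K$ with $K_C\subseteq K\subseteq E$.

Recall that $K$ is *conormal* if $P_i^{-1}P_i(\overline K)\cap L=\overline K$ for every $i$.

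**Corollary 1.** For arbitrary alphabets $\Sigma_{o,i}$ and $\Sigma_{c,i}$, the conclusion of Theorem 4 holds with $K_C$ replaced by the supremal conormal, controllable, $L_m$-closed sublanguage of $E$.

*Proof.* A conormal language never disables an event that some supervisor fails to observe. Declare all such events uncontrollable. Control becomes public, and the language remains controllable. It also satisfies (2) with $C=L_m$. $\square$

The difficulty in Theorem 4 is that $K_C$ involves knowledge nested to unbounded depth. A truncation at fixed depth loses a level whenever control passes from one supervisor to another. We use announcements to replace the state of knowledge by a member of a finite set that does not depend on the depth. On that set the hierarchy of depths has a gap, where the lost levels are recovered.

*Tags and arenas.* In a *tagged protocol*, each occurrence of a controllable event carries a tag from a finite set, seen by everyone. The tag names one owner, the *speaker*, who alone decides whether that tagged event is enabled.

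A finite-state tagged protocol yields periodic supervisors. Number the tags $0,\dots,M-1$, and let tag $\lfloor t\rfloor\bmod M$ be in force at time $t$. If it names an owner of $\sigma$, that owner decides and the others enable $\sigma$. Otherwise $\sigma$ is disabled. Every tag recurs, so untimed behavior and nonblocking are preserved.

An *arena* $(X,J)$ consists of a complete finite automaton $X$ over $\Sigma$, with transitions written $x\cdot s$, and a nonempty set $J\subseteq\mathcal I$ of permitted speakers. Some states are *live*, and some live states are *marked*. A state that is not live has no live successor. Only transitions into live states can occur.

*Structures.* A *structure* is a set $V$ of points, with labels $\lambda(v)\in X$ and successor sets $R_i(v)\subseteq V$ for $i\in J$. A point is live or marked if its label is.

For points of any two structures, $v\preceq_0v'$ means that their labels agree. The relation $v\preceq_{k+1}v'$ requires in addition that, for each $i$, every member of $R_i(v)$ is $\preceq_k$ some member of $R_i(v')$. These relations are transitive and decrease with $k$.

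The structure $V\times\Sigma^*$ has labels $\lambda(v)\cdot s$ and successor sets
$$R_i(v,s)=\{(v',s')\mid v'\in R_i(v),\ P_is'=P_is\}.$$
A set $S\subseteq X$ is a structure with every $R_i(x)=S$. We write $\Omega_S=S\times\Sigma^*$.

In $V\times\Sigma^*$ we make the following recursive definitions.

- Every point is *0-good*.
- A controllable step $\sigma$ at $(v,s)$ is *$k$-cleared* by an owner $i\in J$ if $(v',s'\sigma)$ is $k$-good for all $(v',s')\in R_i(v,s)$.
- A *$k$-path* from $(v,s)$ is a string $p$ such that $(v,sp)$ is live and each controllable step along $p$ is $k$-cleared by some owner.
- $(v,s)$ is *$(k+1)$-good* if every live $(v,sr)$ with $r\in\Sigma_u^*$ has a $k$-path to a marked point.

Points that are not live are $k$-good for all $k$. By induction, $(k+1)$-good implies $k$-good. For finite $V$, the sets $\{s\mid(v,s)\text{ is }k\text{-good}\}$ are effectively regular. Indeed, each stage uses only Boolean operations, quotients, the operators $P_i^{-1}P_i$, and reachability in a finite automaton.

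**Lemma 3.** Let $u$ be a point of any structure.

(a) If $u\preceq_k(v,s)$ and $(v,sp)$ is $k$-good, then $(u,p)$ is $k$-good.

(b) If $u\preceq_{k+1}(v,s)$, then a step $k$-cleared by $i$ at $(v,sp)$ is $k$-cleared by $i$ at $(u,p)$.

*Proof.* Part (a) is trivial for $k=0$. Assume (a) for $k$, and let $(u',p')\in R_i(u,p)$. Choose $(v',s')\in R_i(v,s)$ with $u'\preceq_k(v',s')$. Then $(v',s'p')\in R_i(v,sp)$. So for a cleared step $\sigma$, the point $(v',s'p'\sigma)$ is $k$-good, and hence so is $(u',p'\sigma)$. This is (b) for $k$. Since corresponding labels agree, (b) for $k$ gives (a) for $k+1$. $\square$

*Announcements.* Let the $R_i$ of $V$ be equivalence relations, as they are in $\Omega_S$. The *0-type* of $v$ is its label. Its *$(m+1)$-type* is its label together with, for each $i$, the set of $m$-types in $R_i(v)$. Points of equal $m$-type are mutually $\preceq_m$.

Fix a depth $d\geq1$. The *view* of $i$ at $v$ is the set of $(d-1)$-types in $R_i(v)$. Let $V[i,v]$ be the substructure of points at which $i$ has the same view as at $v$, with $R_i$ replaced by the total relation. It describes the situation after $i$ announces its view and forgets everything else.

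**Lemma 4.** Every point of $V[i,v]$ is $\preceq_d$ the same point in $V$.

*Proof.* We prove this for $\preceq_m$ by induction on $m\le d$. Assume it for some $m<d$, and let $u\in V[i,v]$. A successor of $u$ for an index other than $i$ is matched by itself. An $i$-successor is an arbitrary $u'\in V[i,v]$. Since $u'\in R_i(u')$ in $V$, its $(d-1)$-type belongs to the common view. So in $V$ some $u''\in R_i(u)$ has that type. Then $u'$ in $V[i,v]$ is $\preceq_m$ $u'$ in $V$, which is $\preceq_mu''$. $\square$

For a list $\pi$ of distinct speakers, define *cells* by
$$V_\epsilon(v)=V,\qquad V_{\pi i}(v)=V_\pi(v)[i,v].$$
If $u\in V_\pi(v)$, then $V_\pi(u)=V_\pi(v)$.

The order of announcements is not known in advance, so we collect all orders in one structure $V^\sharp$. Its points are the pairs $(\pi,v)$, labeled $\lambda(v)$, and
$$R_i(\pi,v)=\{(\pi',u)\mid\pi\text{ is a prefix of }\pi',\ i\in\pi',\ u\in V_{\pi'}(v)\}.\tag{3}$$

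**Lemma 5.**

(a) $(\epsilon,v)\preceq_dv$.

(b) From $(X,J)$ one can compute a finite structure $F$, independent of $V$ and $d$, with the following property. There is a label-preserving map $\nu:V^\sharp\to F$ that carries each $R_i(\pi,v)$ onto $R_i(\nu(\pi,v))$.

Consequently $\nu(\epsilon,v)\preceq_dv$.

*Proof.* (a) We show by induction on $m\le d$ that $(\pi,v)$ is $\preceq_m$ the point $v$ of $V_\pi(v)$. Assume this for some $m<d$, and take $(\pi',u)$ as in (3). It is $\preceq_m$ the point $u$ of $V_{\pi'}(v)$, which is an $i$-successor of $v$ there. By repeated use of Lemma 4, $v$ in $V_{\pi'}(v)$ is $\preceq_{m+1}$ $v$ in $V_\pi(v)$. This supplies the required $i$-successor in $V_\pi(v)$.

(b) Define the *shape* $\nu(\pi,v)$ by downward recursion on $|\pi|$:
$$\mu(\pi,v)=\big(\pi,\lambda(v),(\nu(\pi i,v))_{i\in J\setminus\pi}\big),$$
$$\nu(\pi,v)=\big(\mu(\pi,v),\{\mu(\pi,u)\mid u\in V_\pi(v)\}\big).$$
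From $b=\nu(\pi,v)$ one reads its index $\pi$, its label, the shapes $b^i:=\nu(\pi i,v)$, and the set
$$D(b):=\{\nu(\pi,u)\mid u\in V_\pi(v)\}.$$
By iterating, one reads the shapes of all members of (3). Let $F$ consist of all formal expressions of this kind, with labels and successors defined by the same reading. Their nesting depth is bounded in terms of $|J|$, so $F$ is finite. $\square$

To *start* a protocol at a live point $(x,s)\in\Omega_S$ means the following. Each supervisor knows $S$ and has passively read $P_is$. Control then begins, with the arena in state $x\cdot s$.

**Proposition 3.** For every arena $(X,J)$ one can compute numbers $k,\ell$ and, for each $S\subseteq X$, a finite-state tagged protocol. When started at a live $\omega\in\Omega_S$, the protocol satisfies:

(a) every $\ell$-path from $\omega$ can be executed;

(b) if $\omega$ is $k$-good, the closed loop is nonblocking.

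*Proof.* We use induction on $n=|J|$. For $n=1$ the argument makes no use of the induction hypothesis. Both assertions persist if $k$ or $\ell$ is increased. Given a list $\pi$, call its members *insiders* and the other speakers *outsiders*.

*Step 1: smaller arenas.* Let $b$ have index $\pi$. An outsider $i$ *$h$-offers* $\sigma\in\Sigma_{c,i}$ at $(b,s)$ if $(b',s'\sigma)$ is $h$-good in $F\times\Sigma^*$ whenever $b'\in D(b^i)$ and $P_is'=P_is$. By (3), $D(b^i)\subseteq R_i(b)$. So an outsider $h$-offers every step that it $h$-clears.

For $0<|\pi|<n$, form an arena $Y(\pi,h)$ whose speakers are the insiders. It has a state $y_b$ for each shape $b$ of index $\pi$, and it satisfies:

- $y_b\cdot s$ is live exactly when $(b,s)$ is live;
- $y_b\cdot s$ is marked exactly when $(b,s)$ is marked, or some outsider $h$-offers at $(b,s)$ an event $\sigma$ with $(b,s\sigma)$ live.

These conditions are effectively regular in $s$, so such a finite arena can be computed.

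Let $D$ be the set of shapes $\nu(\pi,u)$, for $u$ in one cell $V_\pi(v)$, and put $S_D=\{y_b\mid b\in D\}$. For $b\in D$ and $m\ge0$ we claim:

(i) if $(b,s)$ is $(h+m)$-good, then $(y_b,s)$ is $m$-good in $\Omega_{S_D}$;

(ii) a step that an insider $(h+m)$-clears at $(b,s)$ is $m$-cleared at $(y_b,s)$.

Claim (i) is trivial for $m=0$. Claim (i) implies (ii), because $D\subseteq R_i(b)$ for insiders $i$. To get (i) for $m+1$, take any of the required $(h+m)$-paths to a marked point. Cut it just before its first step cleared by an outsider, if there is one. It now ends at a marked state of $Y(\pi,h)$, and by (ii) it is an $m$-path there.

*Step 2: constants.* Given a trial value $k$, put $h_{n-1}=k$. For $j=n-1,\dots,1$, let $k_j,\ell_j$ be the largest constants that the induction hypothesis gives for the arenas $Y(\pi,h_j)$ with $|\pi|=j$, and put
$$h_{j-1}=h_j+k_j .$$
Let $\ell(k)=h_0+\max_j\ell_j$, an empty maximum being 0. This is a computable function with $\ell(k)\ge k$.

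The sets $F_k=\{b\in F\mid(b,\epsilon)\text{ is }k\text{-good}\}$ decrease with $k$. Iterate $k\mapsto\ell(k)+1$ from 0. Within $|F|+1$ trials we find $k$ such that
$$F_k=F_{\ell(k)+1}.\tag{4}$$
Fix this $k$, and put $\ell=\ell(k)$. Only now choose the depth of views, $d=\ell+1$. There is no circularity, since neither $F$ nor the arenas $Y(\pi,h)$ depend on $d$.

*Step 3: protocol.* The protocol runs in rounds. A round begins at a point $\omega$ of some $V=\Omega_S$. Let $s$ be the string since the round began. Let $\pi$ list the speakers of the round so far, in order of first appearance, and let $b=\nu(\pi,\omega)$. The label of $(b,s)$ is the true current state.

- An outsider $i$ enables $\sigma$, with itself as speaker, exactly when it $h_{|\pi|}$-offers $\sigma$ at $(b,s)$. The tag contains its view at $\omega$ in $V_\pi(\omega)$.
- While $0<|\pi|<n$, the insiders run the protocol for $Y(\pi,h_{|\pi|})$ and $S_{D(b)}$. They start it at $(y_b,s)$ at the moment $\pi$ is formed.
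- When $|\pi|=n$, a new round begins at $(\lambda(\omega),s)\in\Omega_{S'}$, where $S'$ is the set of labels in $V_\pi(\omega)$.

In the last case $R_i(b')=D(b)$ for all $i$ and all $b'\in D(b)$. By induction on the level, it follows that
$$\text{goodness and clearing at }(b',s')\text{ agree with those at }(\lambda(b'),s')\in\Omega_{S'}.\tag{5}$$

The tags tell everyone the cell $V_\pi(\omega)$, and hence $D(b)$ and $S'$. An outsider $i$ also knows $V_{\pi i}(\omega)$, and hence $D(b^i)$. So all decisions use only local information.

There are finitely many cells. They are effectively regular, as are the sets of points of a given type or shape. Indeed, all arise from labels by Boolean operations, the operators $P_i^{-1}P_i$ and emptiness tests. In particular, a finite automaton computes a supervisor's view in a given cell from its observation.

From the start of each round, a supervisor runs in parallel the automata for all offers, for all smaller protocols, and for all views needed in the next round. From the previous round it retains only its views. The protocol is therefore finite-state.

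*Step 4: assertion (a).* By Lemmas 3 and 5, an $\ell$-path from $\omega$ is an $\ell$-path from $(\nu(\epsilon,\omega),\epsilon)$. We show that every $\ell$-path $p$ from the latter point can be executed, by induction on $|p|$ over all $S$ and $\omega$.

The successor sets (3) shrink as $\pi$ grows. So $p$ is an $\ell$-path from $(\nu(\pi,\omega),\epsilon)$ for every $\pi$. Follow $p$ from the moment a list $\pi$ is formed until just before the next step $\ell$-cleared by an outsider, or to its end.

If $\pi$ is empty, this segment is uncontrollable. Otherwise, by (ii), it is an $\ell_{|\pi|}$-path of the smaller arena, and the insiders can execute it. The outsider's step can then be executed, since $\ell\ge h_{|\pi|}$.

If the round ends, (5) shows that the rest of $p$ is a shorter $\ell$-path from the new starting point. By Lemmas 3 and 5 it is one from that point's shape, and the induction applies.

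*Step 5: assertion (b).* Suppose a round begins at a $k$-good $\omega$. By Lemmas 3 and 5, $\nu(\epsilon,\omega)\in F_k$. By (4), the point $(\nu(\epsilon,\omega),\epsilon)$ is then $(\ell+1)$-good. While $\pi$ is empty, the string $s$ is uncontrollable. It therefore extends to an $\ell$-path ending at a marked point, which can be executed by Step 4.

Suppose an outsider speaks and makes $|\pi|=j$. By the definition of an offer, the new point $(b,s)$ is $h_{j-1}$-good.

- If $j<n$, then by (i) the insiders start at a $k_j$-good point. Their protocol is nonblocking. So from every state it reaches, one can reach a marked point or a step by another outsider.
- If $j=n$, then by (5) the next round begins at a $k$-good point.

Thus every round begins at a $k$-good point. From any reachable state, one can reach a marked point or the beginning of a round, and hence a marked point. $\square$

*Algorithm 2:* Input $\mathbf G$, $E$, $C$ and the local alphabets.

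1. Build an arena $(X,\mathcal I)$ with initial state $x_0$. Its live strings are the $s\in L$ all of whose proper prefixes lie in $\overline C\setminus(L_m\setminus E)$. Its marked strings are the live strings in $E$.
2. Compute $k$, $\ell$ and the protocol of Proposition 3 for $S=\{x_0\}$.
3. If $(x_0,\epsilon)$ is not $k$-good, report $K_C=\emptyset$. Otherwise output the periodic supervisors for the protocol started there.

*Proof of Theorem 4.* Let $K'$ be any member of the union defining $K_C$. All strings of $\overline{K'}$ are live. We show by induction on $m$ that $(x_0,s)$ is $m$-good for all $s\in\overline{K'}$.

If this holds for $m$, then by (2) every controllable step within $\overline{K'}$ is $m$-cleared. Live uncontrollable continuations stay in $\overline{K'}$ and extend to $K'$. So the statement holds for $m+1$.

Hence the report in Step 3 is correct. Also, every string of $\overline{K'}$ is an $\ell$-path, so the output protocol can execute it.

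The output protocol is nonblocking in the arena. A live string outside $\overline C$, or in $L_m\setminus E$, is unmarked and has no live extension. So no such string is reached. The closed loop with $\mathbf G$ is therefore the same as with the arena. Its marked language is regular and lies in $E$. $\square$

## V. Necessity of the Assumptions

Both results of this section pass machine configurations between two observers, in the manner of [24]. Take a deterministic Turing machine with nonhalting initial configuration $c_0$. Write configurations as strings with an end marker. Let $c^+$ be the successor of a nonhalting $c$, and call $c$ *mortal* if the machine halts from $c$.

Let $[u,v]$ alternate the letters of $u$ and $v$ until both are exhausted, using two disjoint alphabets of uncontrollable events. The strings $[c,c]$ and $[c,c^+]$ form regular sets.

**Theorem 5.** Even for two supervisors and public control, no algorithm distinguishes the following cases:

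(a) $E$ has a nonempty, controllable, $L_m$-closed sublanguage that is relatively coobservable with ambient $C=L_m$;

(b) ordinary supervisors synthesize no sublanguage of $E$.

*Proof.* In $[u,v]$, supervisor 1 sees only $u$ and supervisor 2 only $v$. They own events $a$ and $b$ respectively, and both see both. Add uncontrollable events $\alpha$, seen only by 1, $\beta$, seen only by 2, and $\eta$, seen by neither.

Put $z=\eta a\eta b$. For all $m\ge0$ and all applicable $c$, let $L_m$ contain the short and long strings
$$[c,c^+]z^m\alpha,\qquad[c,c^+]z^m\alpha a\beta b,$$
$$[c,c]z^m\eta a\beta,\qquad[c,c]z^m\eta a\beta b\alpha a,$$
except that $[c_0,c_0^+]\alpha$ is unmarked. Let $E$ omit the long strings of the second row with $c$ halting.

Suppose $c_0$ is immortal. Let $K$ consist of the marked short strings and the long strings with $c$ immortal. Then $K\subseteq E$ is controllable and $L_m$-closed. A string of $L$ ending in $a$ or $b$ lies outside $\overline K$ exactly when that event's owner has read a mortal configuration and has just seen $\alpha$ or $\beta$. This depends only on the owner's observation, so (a) holds.

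Suppose instead that the computation $c_0,c_1,\dots$ halts, and that ordinary supervisors synthesize a sublanguage of $E$. After each $\eta$, nonblocking forces the next event. So all strings $[c,c^+]z^m$ and $[c,c]z^m\eta a$ occur. Nonblocking also forces supervisor 1 to enable $a$ on observing $c_0\alpha$.

Assume it enables $a$ on $c_m(ab)^m\alpha$, with $c_m$ nonhalting. The first row forces supervisor 2 to enable $b$ on $c_{m+1}(ab)^ma\beta$. The second row then forces supervisor 1 to enable $a$ on $c_{m+1}(ab)^{m+1}\alpha$. When $c_{m+1}$ is halting, this violates $E$. So (b) holds. $\square$

Thus neither Theorem 2 nor Theorem 4 has a counterpart without the clock. Since relative coobservability implies coobservability, emptiness of the supremal relatively coobservable solution is undecidable as well.

**Theorem 6.** Fix the sets $\Sigma_{c,i}$ and $\Sigma_{o,i}\cap\Sigma_c$, with $\Sigma_{c,i}\subseteq\Sigma_{o,i}$ for all $i$. Let the uncontrollable events, their observers, the plant and the regular specification vary. The following are equivalent:

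(a) control is visible;

(b) whenever clocked supervisors can synthesize a sublanguage of $E$, there is a largest such sublanguage;

(c) it is decidable whether clocked supervisors can synthesize a sublanguage of $E$.

*Proof.* Theorems 1 and 2 show that (a) implies (b) and (c). Suppose (a) fails, and choose $a,b\in\Sigma_c$ with $b\notin O_a$. Let team 1 be the owners of $a$ and team 2 the owners of $b$. Every member of team 2 sees $b$ and no member of team 1 does, so the teams are disjoint.

*Failure of (b).* Add uncontrollable events $\alpha_1,\alpha_2$, seen only by team 1, and $\beta_1,\beta_2$, seen only by team 2. Mark all strings $\alpha_i\beta_j$ and $\alpha_i\beta_jba$, and mark $\alpha_i\beta_jb$ for $i\ne j$. Let $E$ omit $\alpha_i\beta_jba$ for $i\ne j$.

For each $l$, enabling $a$ only after $\alpha_l$ and $b$ only after $\beta_l$ gives a solution containing $\alpha_l\beta_lba$. A largest solution would thus have timed runs $(\alpha_l,p_l)(\beta_l,q_l)(b,r_l)$ for $l=1,2$. By symmetry assume $p_1\le p_2$.

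By nonblocking, team 1, having seen $(\alpha_1,p_1)$, enables $a$ at some time $t>r_2$. Then $(\alpha_1,p_1)(\beta_2,q_2)(b,r_2)(a,t)$ is in the closed loop, which violates $E$.

*Failure of (c).* In $[u,v]$, let team 1 see only $u$ and team 2 only $v$. For $s=[c,c]$ or $s=[c,c^+]$, mark $sa$, $sb$ and $sba$. Let $E$ omit all strings $sba$, the strings $sb$ with $c=c_0$, and the strings $sa$ with $c$ halting.

If $c_0$ is immortal, there is a solution. Team 1 enables $a$ on immortal configurations, and team 2 enables $b$ on mortal ones.

Conversely, take any clocked solution. Time the letters of $u$ at $1,3,5,\dots$ and those of $v$ at $2,4,6,\dots$. Let $A(u)$ mean that team 1, having seen $u$ so timed, jointly enables $a$ at arbitrarily late times. Define $B(v)$ likewise for team 2 and $b$.

For each $s=[u,v]$ of the plant, nonblocking gives $A(u)$ or $B(v)$. Both cannot hold, since $sba$ would then occur. Now $B(c_0)$ fails, so $A(c_0)$ holds. Moreover, $A(c)$ excludes $B(c^+)$ and so gives $A(c^+)$. Since $A$ fails at halting configurations, $c_0$ is immortal. $\square$

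## VI. Guideway

We illustrate the results on a small Guideway with two tracks from station A to station B, used by one vehicle at a time. A vehicle arriving at A carries passengers ($\alpha$) or freight ($\beta$). Supervisor 1 dispatches it on track 1 or 2 ($a_1,a_2$). On track 2 a fault $\gamma$ may occur. At B, supervisor 2 routes the vehicle to the platform ($b_1$) or the yard ($b_2$). Thus
$$L_m=\big((\alpha+\beta)(a_1+a_2+a_2\gamma)(b_1+b_2)\big)^* .$$
Both supervisors see the four controllable events, but only supervisor 1 sees $\alpha$, $\beta$ and $\gamma$. The specification $E$ sends faultless passenger vehicles to the platform and all others to the yard. A centralized supervisor achieves all of $E$.

A trip beginning $\alpha a_2$ may continue with $\gamma$, after which $b_2$ is needed. But $\alpha a_2\gamma b_2$ has the same record as the illegal trip $\alpha a_2b_2$. So passengers cannot use track 2.

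Everything else is achievable. Supervisor 1 dispatches passengers in even clock periods and freight in odd ones, and supervisor 2 reads the parity. Hence
$$K^\uparrow=(\alpha a_1b_1+\beta a_1b_2+\beta a_2b_2+\beta a_2\gamma b_2)^* .$$

For comparison, every nonempty solution contains $\alpha a_1b_1$. An ordinary supervisor 2 must therefore enable $b_1$ after observing $a_1$. So no coobservable solution contains $\beta a_1b_2$. With ambient $E$, relative coobservability would even force the illegal string $\beta a_1b_1$. The supremal relatively coobservable solution is thus empty, and so is the conormal one.

## VII. Conclusions

With a common clock and visible control, nonblocking decentralized supervision of an untimed plant is characterized by record normality. Its supremal solution is regular and computable, and contains every coobservable solution. With public control, a periodic tick and finite memory suffice to match relative coobservability. They suffice to match conormality for every choice of local alphabets.

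Two questions remain open. One is how small the supervisors of Theorem 4 can be made. The other is whether Corollary 1 holds with no clock at all, a case that Theorem 5 does not cover.
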